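# Polylogarithmic Self-Play Regret of Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum games in which every player controls a uniformly mixing Markov decision process (MDP), the players interact through their losses, and the states are never reset. The model contains stochastic games with independent chains and single-controller stochastic games. Without states, players who all run a suitable learning algorithm have logarithmic or even bounded regret. With states that persist between rounds, the best previous bound we know of is $O(\sqrt T)$. We give uncoupled, parameter-free dynamics under which every player has regret $O(\log^2T)$ at every horizon $T$, with polynomial dependence on all other parameters. Against an oblivious adversary, the same algorithm has regret $\widetilde O(\sqrt T)$. The proof refines the reduction from infinite-horizon MDPs to switching costs due to Zhao, Li and Zhou (2022). We show that it suffices to pay a *quadratic* switching cost at every dyadic lag, and we design a mirror descent update that controls all these lags together. The method also gives $O(\log^2T)$ policy regret in smooth convex games with bounded memory.

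## 1. Introduction

In many multi-agent systems, each participant steers a state of her own, such as a queue, a battery or an inventory, and her cost depends on what the others do. Stochastic games with independent chains are a standard model of this situation (Altman et al., 2008; Etesami, 2024).

For one player, such a game is an online MDP (Even-Dar et al., 2009). In round $t$ she chooses a policy $\pi_t$, takes one step with it, and observes a loss function $\ell_t$ determined by the other players. Let $\mu_t$ be the law of her state-action pair in round $t$. Let $\mu^\pi_t$ be that law had she followed the stationary policy $\pi$ from the start. Her regret is

$$
\mathrm{Regret}_T=\sum_{t=1}^T\langle\mu_t,\ell_t\rangle-\min_\pi\sum_{t=1}^T\langle\mu^\pi_t,\ell_t\rangle. \tag{1}
$$

For arbitrary losses, the optimal order is $\sqrt T$. One can hope for much less in *self-play*, where all players run the same algorithm. In general-sum games without states, the self-play bound has fallen from $T^{1/4}$ (Syrgkanis et al., 2015) to polylogarithmic (Daskalakis et al., 2021), and recently to a constant (Liu et al., 2026; Soleymani and Piliouras, 2026). To our knowledge, it has remained open whether polylogarithmic regret is possible when the states are never reset.

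The work of Zhao et al. (2022) identifies the obstacle. They bound (1) by the regret of the stationary occupancy measures $q_t=q^{\pi_t}$ plus a switching cost proportional to $\sum_t\|q_t-q_{t-1}\|_1$. They also prove that variation-dependent bounds, on which fast self-play rates rely, are impossible under this switching cost. Known dynamics control only the *squared* movement $\sum_t\|q_t-q_{t-1}\|_1^2$, which leaves a switching cost of order $\sqrt T$. Holding each policy for a block of rounds trades one term against the other, but the two balance at $T^{1/3}$.

We answer the question affirmatively. Our dynamics are *uncoupled*: a player uses only her own transition kernel and her own past losses. She does not need the horizon, the mixing times, the number of players or the strength of their interaction. Table 1 lists the results.

**Table 1.** Individual regret in general-sum self-play without resets. Only the dependence on $T$ is shown. The earlier bounds come from running an adversarial algorithm for each player.

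| Model | This paper | Previous work |
|---|---|---|
| Independent chains | $O(\log^2T)$ [Theorem 3] | $O(\sqrt T)$ (Even-Dar et al., 2009) |
| Single controller | $O(\log^2T)$ [Theorem 3] | $O(\sqrt T)$ (Even-Dar et al., 2009) |
| Smooth convex games with memory | $O(\log^2T)$ [Theorem 5] | $O(\sqrt T)$ (Anava et al., 2015) |

**Technical contributions.** We follow the plan of Zhao et al. (2022): pass to occupancy measures, express the effect of the dynamics as a switching cost, and regularize the learner by that cost. Two new ingredients make this plan work in games.

- We keep the sign of the error caused by the dynamics. It is a discrete line integral, which we bound by squared movements over the lags $1,2,4,\dots$ (Theorem 1). The lag $1$ alone is insufficient (Theorem 4).
- We anchor optimistic mirror descent to its own past iterates at all these lags. Each anchor yields a negative term in the regret bound, and together they cost one logarithmic factor. As a result, the multi-scale movement of the learner is polylogarithmic for every loss sequence (Theorem 2).

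**Notations.** For policies, $\|\pi-\pi'\|_{1,\infty}=\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$. We write $\|v\|_{\rm sp}=\min_{c\in\mathbb R}\|v-c\mathbf 1\|_\infty$, so that $|\langle a,v\rangle|\le\|a\|_1\|v\|_{\rm sp}$ when the entries of $a$ sum to zero. We set $\mathcal H=\{1,2,4,\dots\}$ and $b_t=(1+\log_2t)^2$. The symbol $\widetilde O$ hides factors polylogarithmic in $T$.

**Organization.** Section 2 discusses earlier work. Section 3 treats coupled MDPs, Section 4 treats games with memory, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

We first discuss fast rates in games without states, and then learning with states or memory.

### 2.1 Fast Rates in Self-Play

**General-sum games.** Optimistic mirror descent is due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). Syrgkanis et al. (2015) use its negative movement term in general-sum games, together with a doubling rule for robustness. Anagnostides et al. (2022) observe that a nonnegative notion of regret turns this term into a bound on squared movement. Farina et al. (2022) make external regret nonnegative by lifting the decision set, and obtain $O(\log T)$ regret in convex games with a log-barrier. We use their lifting and their regularizer. Liu et al. (2026), Soleymani and Piliouras (2026) and Ha (2026) remove the dependence on $T$ in normal-form games.

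**Anchoring and delay.** Cai and Zheng (2023) anchor optimistic gradient descent to its initial point, in the manner of Halpern iteration. They obtain $O(1/t)$ last-iterate convergence in monotone games. Fujimoto et al. (2025) offset delayed feedback with additional optimism. In their model the delay affects what players observe, while the losses depend only on current actions.

### 2.2 Learning with States or Memory

**One learner.** Even-Dar et al. (2009) give $O(\sqrt T)$ regret in uniformly mixing MDPs. Zhao et al. (2022) make the reduction to switching costs explicit (their Theorem 7) and rule out variation bounds for the reduced problem (their Theorem 9). Losses with memory are studied by Merhav et al. (2002) and Anava et al. (2015).

**Several learners.** Etesami (2024) studies the learning of stationary equilibria with independent chains. If these chains are reset after each episode, the game is a convex game over occupancy measures, and Farina et al. (2022) applies directly. For general episodic Markov games, Erez et al. (2023) relate regret against Markov deviations to the path length of the policies. Foster et al. (2023) prove hardness against general deviations. Cai et al. (2024) approach correlated equilibria at rate $\widetilde O(1/T)$, for a policy assembled from the iterates.

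**Discussion.** None of these fast rates covers the regret (1) in a general-sum game. On the technical side, our multi-scale path length is a discrete Sobolev $H^{1/2}$ seminorm, and Lemma 3 adapts the refinement of Riemann sums from Young's (1936) integration theory. Extracting negative terms from lagged iterates is related to the multipliers of Zames and Falb (1968).

## 3. Coupled Markov Decision Processes

We describe the model, then give the reduction, the algorithm and the regret bound. We end by showing that one-step movement does not control the regret.

### 3.1 Problem Setup

An MDP has finite state and action sets $X,A$, a kernel $P$ known to its player, and an initial law $\nu_1$. A policy $\pi$ induces a transition matrix $P^\pi$. A sequence of policies induces the laws

$$
\nu_{t+1}=\nu_tP^{\pi_t},\qquad \mu_t(x,a)=\nu_t(x)\pi_t(a|x).
$$

**Definition 1 (Uniform mixing).** The MDP has mixing time at most $\tau\ge1$ if $\|(\nu-\nu')P^\pi\|_1\le\gamma\|\nu-\nu'\|_1$ for all policies $\pi$ and distributions $\nu,\nu'$, where $\gamma=1-1/\tau$.

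The usual definition, with factor $e^{-1/\tau}$, implies this one with $\tau+1$ in place of $\tau$.

**Occupancy measure.** Each policy has a unique stationary state-action law $q^\pi$. Let $X^\circ$ be the support of the stationary state law of the uniform policy. This set is closed under every action, so every $q^\pi$ is supported on $X^\circ\times A$. On these coordinates, the occupancy measures form the polytope

$$
Q=\Big\{q\ge0:\ \|q\|_1=1,\ \ \sum_aq(x,a)=\sum_{x',a'}P(x|x',a')q(x',a')\ \ \forall x\in X^\circ\Big\}.
$$

It contains a strictly positive point. Any strictly positive $q\in Q$ equals $q^\pi$ for its *induced policy*, which is $\pi(a|x)\propto q(x,a)$ on $X^\circ$ and uniform elsewhere.

**The game.** There are $n$ players. Player $i$ has an MDP with mixing time at most $\tau$ and $|X_i||A_i|\le d$. In round $t$, all players choose their policies simultaneously. Player $i$ then observes

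$$
\ell^i_t=F_i(\mu^1_t,\dots,\mu^n_t)\in[0,1]^{X_i\times A_i}.
$$

The maps $F_i$ are unknown. We assume that, for some $L\ge1$ and $L_{ij}\ge0$,

$$
\|F_i(\mu)-F_i(\tilde\mu)\|_\infty\le\sum_jL_{ij}\|\mu^j-\tilde\mu^j\|_1,\qquad\sum_jL_{ij}\le L. \tag{2}
$$

This is the counterpart of the expected-loss feedback used for normal-form games. Two classical models are special cases.

- **Independent chains.** Each player observes her own state, and her stage loss is an arbitrary $[0,1]$-valued function of all states and actions. Then $F_i$ averages this function over the other players, and (2) holds with $L=n$.
- **Single controller** (Parthasarathy and Raghavan, 1981). Everyone observes one state, whose transitions depend only on the action of player 1. Split each player $j\ne1$ into $|X|$ one-state agents, where agent $(j,x)$ chooses $\pi^j_t(\cdot|x)$. The agent's loss vector is $\nu_t(x)$ times the expected loss vector of player $j$ at $x$. Then (2) holds with $L=n|X|$, and the regret of player $j$ is the sum of the regrets of her agents.

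In both cases, (1) is the gain from switching to one stationary policy for the whole game while the others keep their policy sequences.

### 3.2 Reduction to a Multi-Scale Switching Cost

**Definition 2 (Multi-scale path length).** For a sequence $z_1,\dots,z_T$ in a pseudometric space, let

$$
M_T(z)=\Big(\sum_{h\in\mathcal H}\frac1h\sum_{t=1}^{T-h}\mathrm{dist}(z_{t+h},z_t)^2\Big)^{1/2}.
$$

We measure distributions in $\|\cdot\|_1$, policies in $\|\cdot\|_{1,\infty}$, and losses in $\|\cdot\|_\infty$. The term $h=1$ of $M_T(\ell)^2$ is the usual variation $V_T=\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2$.

**Theorem 1.** *In an MDP with mixing time at most $\tau$, any policies $\pi_{1:T}$ and any $[0,1]$-valued losses $\ell_{1:T}$ satisfy*

$$
\mathrm{Regret}_T\le\max_{q\in Q}\sum_{t=1}^T\langle q^{\pi_t}-q,\ell_t\rangle+\frac{\tau^2}2\big(M_T(\pi)+3\big)\big(M_T(\ell)+\tau M_T(\pi)\big)+\tau\big(\lceil\log_2T\rceil+2\big).
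$$

The switching cost is now quadratic, so an optimistic analysis can handle it. In exchange, it involves every dyadic lag.

### 3.3 Dyadically Anchored Mirror Descent

The algorithm works on any compact convex subset $Q$ of the simplex in $\mathbb R^d$ that contains a strictly positive point. Following Farina et al. (2022), we lift $Q$ to $Y=\{\lambda q:0\le\lambda\le1,\ q\in Q\}$ and use the barrier $\psi(y)=-\sum_j\ln y(j)$. Let $D$ be its Bregman divergence, and let $y_0$ minimize $\psi$ over $Y$. Since scaling up decreases $\psi$, we have $y_0\in Q$.

Ordinary mirror descent penalizes the distance to the previous iterate. Guided by Theorem 1, we penalize the distance to the iterate $h$ rounds earlier, for every $h\in\mathcal H$. The weights are $w_h=1/(2h)$ and sum to one. Starting from $f_0=0$ and $\hat y_t=y_0$ for $t\le0$, the base algorithm with step size $\eta$ performs

$$
\begin{aligned}
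y_t&=\arg\min_{y\in Y}\ \eta\langle f_{t-1},y\rangle+\sum_{h\in\mathcal H}w_hD(y,\hat y_{t-h}),\qquad q_t=y_t/\|y_t\|_1,\\
f_t&=\ell_t-\langle q_t,\ell_t\rangle\mathbf 1,\\
\hat y_t&=\arg\min_{y\in Y}\ \eta\langle f_t,y\rangle+\sum_{h\in\mathcal H}w_hD(y,\hat y_{t-h}).
\end{aligned} \tag{3}
$$

All lags $h\ge t$ refer to $y_0$, so there are $O(\log t)$ distinct anchors. Each objective equals $\psi$ plus an affine function, and has a unique, strictly positive minimizer. We measure the iterates in the metric

$$
\rho(y,y')=\min\{1,\|\ln y-\ln y'\|_\infty\}.
$$

**Lemma 1.** *Let $\eta\le1/8$. For any losses $\ell_1,\dots,\ell_m\in[0,1]^d$ and any $q\in Q$, the update (3) satisfies*

$$
\eta\max\Big\{0,\sum_{t=1}^m\langle q_t-q,\ell_t\rangle\Big\}+\frac{M_m(y)^2}{24}\le db_m+8\eta^2V_m.
$$

The right step size depends on the other players, so we find it by restarting. In an MDP, the player follows the policy induced by $q_t$ and passes the restriction of $\ell_t$ to $X^\circ\times A$ to the algorithm.

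> **Algorithm 1: Dyadically Anchored Optimistic Mirror Descent (DA-OMD)**
>
> 1. Set $\eta=1/8$ and start a copy of (3). The rounds played by one copy form an *epoch*.
> 2. In round $t=1,2,\dots$, play the decision $q_t$ of the current copy, observe $\ell_t$, and update the copy.
> 3. Let $V$ be the sum of $\|\ell_s-\ell_{s-1}\|_\infty^2$ over consecutive rounds of the current epoch.
> 4. If $8\eta^2V>db_t$, halve $\eta$ and start a fresh copy in round $t+1$. Return to Step 2.

**Theorem 2.** *Let $K$ be the number of epochs used in the first $T$ rounds. For any losses in $[0,1]^d$, DA-OMD ensures*

$$
\max_{q\in Q}\sum_{t=1}^T\langle q_t-q,\ell_t\rangle\le24\cdot2^Kdb_T,\qquad M_T(q)\le18\sqrt{Kdb_T},\qquad4^K\le\max\Big\{4,\ \max_{t\le T}\frac{2V_t}{db_t}\Big\}.
$$

*In an MDP, the induced policies also satisfy $M_T(\pi)\le18\sqrt{Kdb_T}$.*

### 3.4 Self-Play Regret

In self-play, mixing transfers the bound on $M_T(\pi)$ to the laws $\mu_t$, and (2) transfers it to the losses. This gives the main result.

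**Theorem 3.** *Suppose that (2) holds and all players run DA-OMD. Then for every player and every $T\ge2$,*

$$
\mathrm{Regret}_T\le O\big(L\tau^3d\,\log(2L\tau d)\,\log^2T\big).
$$

*Against any oblivious loss sequence, DA-OMD has $\mathrm{Regret}_T\le\widetilde O(\tau^2\sqrt{dT}+\tau^3d)$.*

**Remark 1.** With independent chains, the bound is nearly linear in the number of players, although the joint state space is exponentially large. Each player solves two convex programs in at most $d$ variables per round. No zero-sum, potential or monotone structure is needed, and no lower bound on the stationary probabilities is assumed.

### 3.5 Insufficiency of One-Step Movement

Applied to occupancy measures, existing fast dynamics provide two guarantees: small linear regret and small squared one-step movement. These do not imply any improvement over $\sqrt T$.

**Theorem 4.** *There is a two-player game with independent chains, $\tau=2$ and $d=4$, with the following property. For every perfect square $T\ge16$, there are policy sequences under which both players satisfy*

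$$
\max_{q\in Q}\sum_{t=1}^T\langle q^{\pi_t}-q,\ell_t\rangle=0,\qquad\sum_{t=2}^T\|\pi_t-\pi_{t-1}\|_{1,\infty}^2\le49,
$$

*while player 1 has $\mathrm{Regret}_T\ge\sqrt T/3$. Her sequences also satisfy $M_T(\pi)^2+M_T(\ell)^2=O(\sqrt T)$.*

**Remark 2.** The last assertion shows that Theorem 1 is tight on this instance up to a constant factor. Theorem 4 limits what follows from the two guarantees; it is not a lower bound for a particular algorithm.

## 4. Convex Games with Memory

The same algorithm applies when the past enters the losses directly.

### 4.1 Problem Setup

Player $i$ chooses $z^i_t$ from a set $Q_i$ as in Section 3.3, with at most $d$ coordinates. Every finite-dimensional compact convex set has an affine copy of this form. Let $z_t$ be the joint action, with $z_t=z_1$ for $t\le0$. Player $i$ suffers $c_i(z_t,z_{t-1},\dots,z_{t-r})$, where $r\ge1$ is the memory length.

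Write $c^i_t(u_0,\dots,u_r)$ for this loss with her own actions replaced by $u_0,\dots,u_r$. We make three assumptions.

- The map $u\mapsto c^i_t(u,\dots,u)$ is convex, as in Anava et al. (2015).
- The gradient of $c_i$ in each of her own $r+1$ actions has sup-norm at most $1/(2r+2)$. This is a choice of scale.
- Each such gradient is $\beta$-Lipschitz from the $\ell_1$-norm on all arguments of $c_i$ to the sup-norm, where $\beta\ge1$.

Her policy regret is

$$
\sum_{t=1}^Tc^i_t(z^i_t,\dots,z^i_{t-r})-\min_{u\in Q_i}\sum_{t=1}^Tc^i_t(u,\dots,u).
$$

### 4.2 Self-Play Regret

Each player observes the gradient $g_t$ of $u\mapsto c^i_t(u,\dots,u)$ at $z^i_t$. She runs DA-OMD on the losses $\ell_t=g_t+\frac12\mathbf 1$, whose entries lie in $[0,1]$.

**Theorem 5.** *Under these dynamics, every player has policy regret $O\big(\beta nr^4d\,\log(2\beta nrd)\,\log^2T\big)$ for every $T\ge2$.*

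## 5. Conclusion

Polylogarithmic self-play regret is achievable without resets in coupled uniformly mixing MDPs, and in smooth convex games with memory. In both models, the effect of the past is bounded by a quadratic switching cost over dyadic lags, and anchoring at those lags controls it.

We do not claim that $\log^2T$ or $\tau^3$ is optimal. In particular, it is open whether the constant regret of normal-form games is attainable here. Our analysis also does not cover an explicit $\ell_1$ switching charge or MDPs that fail to mix.

## References

- E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, D. Menasche. Constrained cost-coupled stochastic games with independent state processes. *Operations Research Letters*, 2008.
- I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.
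- O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: Price of past mistakes. *NeurIPS*, 2015.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Near-optimal policy optimization for correlated equilibrium in general-sum Markov games. *AISTATS*, 2024.
- Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.
- C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- L. Erez, T. Lancewicki, U. Sherman, T. Koren, Y. Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*, 2023.
- S. R. Etesami. Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. *SIAM Journal on Control and Optimization*, 2024.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
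- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. *NeurIPS*, 2022.
- D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- Y. Fujimoto, K. Abe, K. Ariu. Learning from delayed feedback in games via extra prediction. *NeurIPS*, 2025.
- J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839, 2026.
- M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
- N. Merhav, E. Ordentlich, G. Seroussi, M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 2002.
- T. Parthasarathy, T. E. S. Raghavan. An orderfield property for stochastic games when one player controls transition probabilities. *Journal of Optimization Theory and Applications*, 1981.
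- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
- P. Zhao, L.-F. Li, Z.-H. Zhou. Dynamic regret of online Markov decision processes. arXiv:2208.12483, 2022.

## Appendix A. Useful Lemmas

**Lemma 2.** *Let $y,y'$ be strictly positive vectors. Then $D(y,y')\ge\rho(y,y')^2/3$. If $p,p'$ are obtained by restricting $y,y'$ to the same coordinates and normalizing, then $\|p-p'\|_1\le2\rho(y,y')$.*

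*Proof.* Put $\xi=\ln y-\ln y'$, so that $D(y,y')=\sum_j(e^{\xi_j}-1-\xi_j)$. The function $e^s-1-s$ is nonnegative and increases as $s$ moves away from zero. For $|s|\le1$ it is at least $s^2/2+s^3/6\ge s^2/3$. This proves the first claim.

For the second, let $p_\theta(j)\propto y'(j)e^{\theta\xi_j}$ on the chosen coordinates. Then

$$
\Big\|\frac{dp_\theta}{d\theta}\Big\|_1=\mathbb E_{p_\theta}|\xi-\mathbb E_{p_\theta}\xi|\le\sqrt{\mathbb E_{p_\theta}\xi^2}\le\|\xi\|_\infty.
$$

Integrating over $\theta\in[0,1]$ gives $\|p-p'\|_1\le\min\{2,\|\xi\|_\infty\}\le2\rho(y,y')$. ∎

**Lemma 3.** *Let $a_1,\dots,a_{T+1}$ be probability vectors, and let $v_1,\dots,v_T$ satisfy $\|v_t\|_{\rm sp}\le G$. With $v$ measured in $\|\cdot\|_{\rm sp}$ or in the larger norm $\|\cdot\|_\infty$,*

$$
\Big|\sum_{t=1}^T\langle a_{t+1}-a_t,v_t\rangle\Big|\le\frac12M_T(a)M_T(v)+2G\big(\lceil\log_2T\rceil+1\big).
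$$

*Proof.* For $h\in\mathcal H$, define

$$
e_{h,t}=\langle a_{t+h}-a_t,v_t\rangle,\qquad I_h=\frac1h\sum_{t=1}^{T-h}e_{h,t}.
$$

Then $|e_{h,t}|\le2G$, and $I_h=0$ for $h\ge T$. The sum in the statement differs from $I_1$ by at most $2G$.

Let $A_h$ and $B_h$ be the lag-$h$ terms of $M_T(a)^2$ and $M_T(v)^2$, including the factor $1/h$. We claim that, for $h<T$,

$$
|I_h-I_{2h}|\le2G+\tfrac12\sqrt{A_hB_h}. \tag{4}
$$

If $2h\ge T$, then $I_{2h}=0$ and $I_h$ has at most $h$ summands, so (4) holds. Otherwise, sum the identity

$$
e_{2h,t}=e_{h,t}+e_{h,t+h}-\langle a_{t+2h}-a_{t+h},\,v_{t+h}-v_t\rangle
$$

over $1\le t\le T-2h$ and divide by $2h$. Each of the first two sums on the right omits exactly $h$ summands of $hI_h$. After division, their total is therefore within $2G$ of $I_h$. By Cauchy–Schwarz, the last sum contributes at most $\frac12\sqrt{A_hB_h}$ in absolute value. This proves (4).

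Now sum (4) over the $\lceil\log_2T\rceil$ lags below $T$, and use $\sum_h\sqrt{A_hB_h}\le M_T(a)M_T(v)$. ∎

## Appendix B. Proofs for Section 3 (Coupled MDPs)

### B.1 Path Length of Policies and State-Action Laws

**Lemma 4.** *Every policy sequence satisfies $M_T(\nu)\le\tau(M_T(\pi)+3)$ and $M_T(\mu)\le\tau(2M_T(\pi)+3)$.*

*Proof.* Fix $h$. For $t\le T-h$, let $e_t=\|\nu_{t+h}-\nu_t\|_1$ and $\delta_t=\|\pi_{t+h}-\pi_t\|_{1,\infty}$. Each row of $P^{\pi_{t+h}}-P^{\pi_t}$ has $\ell_1$-norm at most $\delta_t$. Mixing gives $e_{t+1}\le\gamma e_t+\delta_t$, and hence

$$
e_t\le2\gamma^{t-1}+\sum_{s<t}\gamma^{t-1-s}\delta_s.
$$

Since $\sum_{k\ge0}\gamma^k=\tau$, Young's convolution inequality yields $\|e\|_2\le2\sqrt\tau+\tau\|\delta\|_2$.

Apply Minkowski's inequality over $h$ with the weights $1/h$, whose sum is $2$. We obtain $M_T(\nu)\le2\sqrt{2\tau}+\tau M_T(\pi)$, which implies the first claim. The second follows from $\|\mu_{t+h}-\mu_t\|_1\le e_t+\delta_t$ and $\tau\ge1$. ∎

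### B.2 Proof of Theorem 1

Write $P_t=P^{\pi_t}$, $c_t(x)=\sum_a\pi_t(a|x)\ell_t(x,a)$ and $J_t=\langle q^{\pi_t},\ell_t\rangle$. Applying Definition 1 to two point masses shows that $\|P_tv\|_{\rm sp}\le\gamma\|v\|_{\rm sp}$. By mixing, the series $v_t=\sum_{k\ge0}(P_t^kc_t-J_t\mathbf 1)$ converges. Since $\|c_t\|_{\rm sp}\le1/2$, it satisfies

$$
v_t-P_tv_t=c_t-J_t\mathbf 1,\qquad\|v_t\|_{\rm sp}\le\tau/2. \tag{5}
$$

**Upper bound of the movement of $v_t$.** Fix two rounds $s,t$, and put $\delta=\|\pi_t-\pi_s\|_{1,\infty}$. By (5),

$$
v_t-v_s=P_t(v_t-v_s)+(P_t-P_s)v_s+(c_t-c_s)-(J_t-J_s)\mathbf 1.
$$

The rows of $P_t-P_s$ sum to zero, so $\|(P_t-P_s)v_s\|_\infty\le\delta\tau/2$. Also, $\|c_t-c_s\|_\infty\le\|\ell_t-\ell_s\|_\infty+\delta/2$. Taking seminorms and rearranging gives $\|v_t-v_s\|_{\rm sp}\le\tau(\|\ell_t-\ell_s\|_\infty+\tau\delta)$. Therefore

$$
M_T(v)\le\tau\big(M_T(\ell)+\tau M_T(\pi)\big). \tag{6}
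$$

**Upper bound of the learner's error.** By (5) and $\nu_tP_t=\nu_{t+1}$,

$$
\sum_{t=1}^T\langle\mu_t-q^{\pi_t},\ell_t\rangle=\sum_{t=1}^T\langle\nu_t,c_t-J_t\mathbf 1\rangle=\sum_{t=1}^T\langle\nu_t-\nu_{t+1},v_t\rangle.
$$

Lemma 3 with $G=\tau/2$, Lemma 4 and (6) bound this by

$$
\frac{\tau^2}2\big(M_T(\pi)+3\big)\big(M_T(\ell)+\tau M_T(\pi)\big)+\tau\big(\lceil\log_2T\rceil+1\big).
$$

**Upper bound of the comparator's error.** A fixed policy satisfies $\|\mu^\pi_t-q^\pi\|_1\le2\gamma^{t-1}$. Since $\|\ell_t\|_{\rm sp}\le1/2$, we get $\sum_t\langle q^\pi-\mu^\pi_t,\ell_t\rangle\le\tau$.

The regret against $\pi$ is the sum of these two errors and $\sum_t\langle q^{\pi_t}-q^\pi,\ell_t\rangle$. ∎

### B.3 Proof of Lemma 1

**One round.** The first-order conditions of (3) and the three-point identity for $D$ give, for every strictly positive $u\in Y$,

$$
\begin{aligned}
\eta\langle f_t,\hat y_t-u\rangle&\le\sum_hw_h\big[D(u,\hat y_{t-h})-D(u,\hat y_t)-D(\hat y_t,\hat y_{t-h})\big],\\
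\eta\langle f_{t-1},y_t-\hat y_t\rangle&\le\sum_hw_h\big[D(\hat y_t,\hat y_{t-h})-D(\hat y_t,y_t)-D(y_t,\hat y_{t-h})\big].
\end{aligned}
$$

Let $N_t=D(\hat y_t,y_t)+\sum_hw_hD(y_t,\hat y_{t-h})$. Adding the two inequalities yields

$$
\eta\langle f_t,y_t-u\rangle\le\sum_hw_h\big[D(u,\hat y_{t-h})-D(u,\hat y_t)\big]+\eta\langle f_t-f_{t-1},y_t-\hat y_t\rangle-N_t. \tag{7}
$$

We sum (7) over $t\le m$ and treat the three terms in turn.

**Upper bound of the anchor terms.** Suppose that $u\ge y_0/m$ coordinatewise. Because $y_0$ minimizes $\psi$, we have $D(u,y_0)\le\psi(u)-\psi(y_0)\le d\ln m$. For each $h$, telescoping and $D\ge0$ give

$$
\sum_{t=1}^m\big[D(u,\hat y_{t-h})-D(u,\hat y_t)\big]\le\min\{h,m\}\,D(u,y_0).
$$

Moreover, $\sum_hw_h\min\{h,m\}\le\frac12\lceil\log_2m\rceil+1$. The anchor terms therefore total at most

$$
\big(\tfrac12\lceil\log_2m\rceil+1\big)d\ln m\le d(b_m-1).
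$$

**Upper bound of the prediction error.** The two objectives in (3) differ by $\eta\langle f_t-f_{t-1},y\rangle$. Testing each first-order condition at the other minimizer and adding gives

$$
\eta\langle f_t-f_{t-1},y_t-\hat y_t\rangle\ge\sum_j\frac{(y_t(j)-\hat y_t(j))^2}{y_t(j)\hat y_t(j)}\ge\|y_t-\hat y_t\|_1^2.
$$

The last step uses Cauchy–Schwarz and $\sum_jy_t(j)\hat y_t(j)\le1$. By Hölder's inequality, $\|y_t-\hat y_t\|_1\le\eta\|f_t-f_{t-1}\|_\infty$. The left side is thus at most $\eta^2\|f_t-f_{t-1}\|_\infty^2$.

We have $\|f_1\|_\infty\le1$. For $t\ge2$, Lemma 2 gives

$$
\|f_t-f_{t-1}\|_\infty\le2\|\ell_t-\ell_{t-1}\|_\infty+\tfrac12\|q_t-q_{t-1}\|_1\le2\|\ell_t-\ell_{t-1}\|_\infty+\rho(y_t,y_{t-1}).
$$

The prediction errors therefore total at most $\eta^2\big(1+8V_m+2M_m(y)^2\big)$.

**Lower bound of the negative terms.** For $t>h$, the triangle inequality and Lemma 2 give

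$$
\rho(y_t,y_{t-h})^2\le6D(y_t,\hat y_{t-h})+6D(\hat y_{t-h},y_{t-h}).
$$

Multiply by $1/h=2w_h$ and sum over $t$ and $h$. Since $\sum_hw_h=1$, this gives $M_m(y)^2\le12\sum_{t\le m}N_t$.

**Overall bound.** Combining the three estimates with $2\eta^2\le1/24$, we obtain

$$
\eta\sum_{t=1}^m\langle f_t,y_t-u\rangle+\frac{M_m(y)^2}{24}\le d(b_m-1)+\eta^2+8\eta^2V_m. \tag{8}
$$

By construction, $\langle f_t,y_t\rangle=0$. We use (8) with two comparators.

- For $u=y_0/m$, the sum on the left is at least $-1$, because $\|f_t\|_\infty\le1$.
- For $u=(1-1/m)q+y_0/m\in Q$, the sum equals $\sum_t\langle q_t-u,\ell_t\rangle$, which is at least $\sum_t\langle q_t-q,\ell_t\rangle-1$.

The lemma follows because $\eta+\eta^2\le1\le d$. ∎

### B.4 Proof of Theorem 2

Epoch $k$ has step size $\eta_k=2^{-k-2}$. Truncate the last epoch at round $T$. The restart test fails before the final round of each epoch, and one round adds at most $1$ to $V$. Hence each epoch satisfies $8\eta_k^2V\le db_T+1/8\le2db_T$. The right side of Lemma 1 is then at most $3db_T$ in every epoch.

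**Upper bound of the linear regret.** Summing over epochs gives at most $3db_T\sum_{k\le K}2^{k+2}\le24\cdot2^Kdb_T$.

**Upper bound of the path length.** Pairs of rounds within one epoch contribute at most $72db_T$ to $M_T(y)^2$. At lag $h$, at most $h$ pairs straddle a given restart, and each has $\rho\le1$. Each restart thus contributes at most $\lceil\log_2T\rceil\le b_T$. It follows that $M_T(y)^2\le73Kdb_T$. By Lemma 2, both $M_T(q)$ and $M_T(\pi)$ are at most $2M_T(y)\le18\sqrt{Kdb_T}$.

**Upper bound of the number of epochs.** If $K\ge2$, epoch $K-1$ ended in a round $t<T$ with $8\eta_{K-1}^2V_t>db_t$. This rearranges to $4^K<2V_t/(db_t)$. ∎

### B.5 Proof of Theorem 3

Fix $T$. Let $d_i\le d$ be the number of coordinates used by player $i$, and let $K_i$ be her number of epochs up to round $T$. Put $K=\max_iK_i$. The next lemma is also used in Appendix C.

**Lemma 5.** *Suppose that all players run DA-OMD and that, for some $\Gamma\ge1$,*

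$$
M_t(\ell^i)\le\Gamma\sqrt{Kdb_t}\qquad\text{for all }i\text{ and }t\le T.
$$

*Then $K\le\log_2(4\Gamma^2d)$, and every player has linear regret at most $48\Gamma\sqrt K\,db_T$.*

*Proof.* Since $V_t\le M_t(\ell^i)^2$, Theorem 2 gives $4^{K_i}\le4\Gamma^2Kd/d_i$ for every $i$. Choosing $i$ with $K_i=K$ and using $K\le2^K$ yields $2^K\le4\Gamma^2d$. The same inequality gives $2^{K_i}d_i\le2\Gamma\sqrt K\,d$ for every $i$. Substituting this into the regret bound of Theorem 2 proves the second claim. ∎

**Self-play.** For every player $j$ and every $t\le T$, Theorem 2 and Lemma 4 give

$$
M_t(\pi^j)\le18\sqrt{Kdb_t},\qquad M_t(\mu^j)\le39\tau\sqrt{Kdb_t}.
$$

By (2) and Minkowski's inequality,

$$
M_t(\ell^i)\le\sum_jL_{ij}M_t(\mu^j)\le39L\tau\sqrt{Kdb_t}.
$$

Lemma 5 therefore applies with $\Gamma=39L\tau$, and $K=O(\log(2L\tau d))$. Theorem 1 now gives

$$
\mathrm{Regret}_T\le1872L\tau\sqrt K\,db_T+\frac{21\cdot57}2L\tau^3Kdb_T+3\tau b_T\le2500L\tau^3Kdb_T.
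$$

**Arbitrary losses.** Consider one player, with $d_i\le d$ coordinates and $K$ epochs. We always have $V_t\le T$ and $M_T(\ell)\le\sqrt{2T}$. Theorem 2 gives $K\le1+\log_2T$ and $2^Kd_i\le2d+\sqrt{2dT}$. Her linear regret is thus $\widetilde O(d+\sqrt{dT})$, and $M_T(\pi)=\widetilde O(\sqrt d)$. Substituting into Theorem 1 gives $\widetilde O(\tau^2\sqrt{dT}+\tau^3d)$. ∎

### B.6 Proof of Theorem 4

**The game.** Player 1 has states and actions in $\{-1,1\}$, kernel $P(x'|x,a)=\frac12+\frac{ax'}4$, and initial mean $\mathbb Ex_1=\frac12$. Any two rows of the kernel are within $1/2$ in total variation, so Definition 1 holds with $\tau=2$. Player 2 has one state, actions $a'\in\{-1,1\}$ and zero loss. The stage loss of player 1 is

$$
\frac12+\frac{a'(x-a/2)}3\in[0,1].
$$

Every occupancy measure of player 1 has $\mathbb Ex=\mathbb Ea/2$. Hence $\langle q,\ell_t\rangle=1/2$ for all $q\in Q$, and both players have zero linear regret.

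**The policies.** Let $m=\sqrt T\ge4$, and let $\omega$ be the angle of one $m$-th of a full turn. Then $4/m\le\sin\omega\le\omega\le7/m$. The players use state-independent policies with mean actions $\alpha_t=\cos\omega t$ and $\alpha'_t=\sin\omega t$, respectively. Each policy moves by at most $\omega$ per round, so its squared movement is at most $T\omega^2\le49$.

**The regret.** We have $\mathbb Ex_t=\alpha_{t-1}/2$ for all $t\ge1$, and

$$
\alpha_{t-1}-\alpha_t=(\cos\omega-1)\cos\omega t+\sin\omega\sin\omega t.
$$

The horizon consists of full periods, so the total loss of player 1 is

$$
\frac T2+\frac16\sum_{t=1}^T\alpha'_t(\alpha_{t-1}-\alpha_t)=\frac T2+\frac{T\sin\omega}{12}\ge\frac T2+\frac{\sqrt T}3.
$$

Always playing $a=1$ keeps $\mathbb Ex_t=1/2$ and costs exactly $T/2$. This proves the regret bound.

Finally, over $h$ rounds her policy and her loss function each move by at most $\min\{2,\omega h\}$. Both $M_T(\pi)^2$ and $M_T(\ell)^2$ are therefore at most

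$$
\sum_{h\in\mathcal H}\frac Th\min\{4,\omega^2h^2\}=O(T\omega)=O(\sqrt T).\qquad∎
$$

## Appendix C. Proof for Section 4 (Games with Memory)

We prove Theorem 5. Fix $T$, and define $K$ as in Appendix B.5.

**Path length of shifted sequences.** For $0\le s\le r$, consider the sequence $(z^j_{t-s})_{t\ge1}$. At each lag, all but at most $s$ of its pairs also occur in the original sequence. Each exceptional pair has squared distance at most $4$, so shifting increases $M_t^2$ by at most $8r$. By Theorem 2, for $t\le T$, every such sequence has multi-scale path length at most

$$
18\sqrt{Kdb_t}+\sqrt{8r}\le W_t:=21\sqrt{rKdb_t}.
$$

**Upper bound of the memoryless regret.** Fix player $i$. For $0\le k\le r$, let $g_{t,k}$ be the gradient of $c^i_t$ in its argument $u_k$, evaluated at $(z^i_t,\dots,z^i_t)$. It is a $\beta$-Lipschitz function of $n(r+1)$ possibly shifted action sequences. Minkowski's inequality gives

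$$
M_t(g_{\cdot,k})\le\beta n(r+1)W_t. \tag{9}
$$

Since $g_t=\sum_kg_{t,k}$, we have $M_t(\ell^i)\le\beta n(r+1)^2W_t$. Lemma 5 applies with $\Gamma=84\beta nr^{5/2}$, so $K=O(\log(2\beta nrd))$. By convexity, every $u\in Q_i$ satisfies

$$
\sum_{t=1}^T\big[c^i_t(z^i_t,\dots,z^i_t)-c^i_t(u,\dots,u)\big]\le\sum_{t=1}^T\langle z^i_t-u,\ell^i_t\rangle\le48\Gamma\sqrt K\,db_T. \tag{10}
$$

**Upper bound of the memory error.** Put $\Delta_t=z^i_{t+1}-z^i_t$, so that $z^i_{t-k}-z^i_t=-\sum_{s=1}^k\Delta_{t-s}$. Taylor's theorem gives

$$
c^i_t(z^i_t,\dots,z^i_{t-r})-c^i_t(z^i_t,\dots,z^i_t)\le-\sum_{k=1}^r\sum_{s=1}^k\langle\Delta_{t-s},g_{t,k}\rangle+\frac\beta2\Big(r\sum_{s=1}^r\|\Delta_{t-s}\|_1\Big)^2.
$$

By Cauchy–Schwarz, the quadratic terms sum over $t\le T$ to at most $\frac\beta2r^4M_T(z^i)^2=O(\beta r^4Kdb_T)$.

For each of the at most $r^2$ pairs $(k,s)$, apply Lemma 3 with $a_t=z^i_{t-s}$, $v_t=g_{t,k}$ and $G=1/(2r+2)$. Together with (9), this gives

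$$
\Big|\sum_{t=1}^T\langle\Delta_{t-s},g_{t,k}\rangle\Big|\le\frac12\beta n(r+1)W_T^2+\frac{\lceil\log_2T\rceil+1}{r+1}.
$$

The total memory error is therefore $O(\beta nr^4Kdb_T)$. Adding (10) and substituting the bound on $K$ proves the theorem. ∎
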